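# On the universality of the Parisi free energy under site dilution and in a strong random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ising models with non-random couplings, where all the disorder sits on the sites. First, let each site be occupied independently with probability $\delta\to0$. Suppose that single couplings are small, that local fields have bounded variance, and that $\delta$ times the norm of the coupling matrix tends to zero. We prove that giving every bond an independent random sign does not change the limiting free energy per spin, at any temperature and field. If the squared couplings are evenly spread, the free energy is therefore Parisi's. Second, take an undiluted system whose coupling matrix has bounded norm and small entries with evenly spread squares, in independent fields uniform on $[-W,W]$. We prove that, as $N\to\infty$ and then $W\to\infty$, the thermal part of its free energy at temperatures of order $1/W$ is given by one universal Parisi functional. This functional also describes the Sherrington-Kirkpatrick model at high field, and it has a transition at $T=2/(3W)$. The results cover Hadamard, Paley, sine, Hopfield and orthogonally invariant couplings.

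---

The mean-field theory of spin glasses starts from independent random couplings [1,2]. In a magnetic alloy or an electron glass, however, the interaction is a fixed function of position. What is random is which sites are occupied, or the energy of each site. Such a system has of order $N$ random variables instead of $N^2$, and it is not evident that Parisi's solution should describe its low temperature phase.

The thermodynamics of that solution has been studied closely. Parisi and Toulouse (PaT) [3] proposed to obtain it by projection from the Almeida-Thouless (AT) line [4] of the Sherrington-Kirkpatrick (SK) model. Crisanti, Rizzo and Temesvári [5] tested this by long series, as a step towards comparison with physical systems. They found small violations, which they expected to matter only at very high field. The Parisi formula is now a theorem [6], and so are the AT line and full replica symmetry breaking [7] and the $H^{10/3}$ term at weak field [8].

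Much less is known about which systems obey this thermodynamics. Universality is classical for independent couplings [9]. Formulas valid at all temperatures were recently obtained for orthogonally invariant couplings [10] and for the Hopfield model [11], both of which have order $N^2$ random variables. The results of Ref. [12] reach some deterministic matrices, in the replica symmetric regime. Replica calculations predict a Parisi phase in site-diluted magnets [13] and in strongly disordered electron glasses [14]. We know of no earlier proof of the Parisi formula for a general class of non-random couplings with site disorder.

In this work we give one, for dilution and for a strong random field. We show that, in a sparse random set of sites, all spin configurations simultaneously produce cavity fields with the statistics of independent bonds. We then show that a strong field freezes every spin outside such a set. The main borrowed tools are symmetrization and contraction [15], used as in the work of Rudelson and Vershynin on random submatrices [16].

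Let $J$ be a real symmetric $N\times N$ matrix with zero diagonal. Vectors on a set $S$ of sites are extended by zero. Put
$$
\mathcal H(\sigma)=\tfrac12\,\sigma\cdot J\sigma+h\cdot\sigma,\qquad
F_T(J,h,S)=T\log\sum_{\sigma\in\{\pm1\}^S}e^{\mathcal H(\sigma)/T},
$$
and $F_0=\max\mathcal H$. Thus $F_T$ is minus the physical free energy. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_\square=\max x\cdot Ay$ over $x,y\in[-1,1]^N$. The matrix $J^g$ has entries $g_{ij}J_{ij}$, where the $g_{ij}=g_{ji}$ are independent fair signs.

**Theorem 1 (dilution).** *Let $S$ contain each site independently with probability $\delta$, and let $n=\delta N$. Consider a sequence with $\delta\to0$, $n\to\infty$, and non-random $J$ such that*
$$
\eta:=\max_{i,j}|J_{ij}|\to0,\qquad \kappa:=\delta\|J\|\to0,\qquad \delta\max_i\sum_jJ_{ij}^2\le K. \tag{1}
$$
*Then, uniformly for $T$ in bounded subsets of $[0,\infty)$,*
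$$
\sup_{h\in\mathbb R^N}\big|\,\mathbb EF_T(J,h,S)-\mathbb EF_T(J^g,h,S)\,\big|=o(n).
$$
*If also $\|(nJ_{ij}^2-1)\|_\square=o(N^2)$, then $J^g$ may be replaced by independent centred Gaussian couplings of variance $1/n$. In that case, in a uniform field, $\mathbb EF_T/n$ converges to the Parisi formula of the SK model.*

To state the second result, fix $\theta>0$. For a nonincreasing, compactly supported $\gamma:[0,\infty)\to[0,1/\theta]$, let $\phi$ solve
$$
\phi_s=\tfrac12\big(\phi_{xx}+\gamma(s)\phi_x^2\big),\qquad \phi(0,x)=\theta\log2\cosh(x/\theta). \tag{2}
$$
Define
$$
\mathcal F(\theta)=\frac{\pi^2\theta^2}{12}+\inf_\gamma\frac12\int_0^\infty\gamma(s)\Big[s-\int_{\mathbb R}(1-\phi_x^2)\,dx\Big]ds,\qquad \mathcal F(0)=\mathcal F(0+). \tag{3}
$$

**Theorem 2 (strong field).** *Let $J=J_N$ be non-random, with*
$$
\|J\|\le K,\qquad \max_{i,j}|J_{ij}|\to0,\qquad \|(NJ_{ij}^2-1)\|_\square=o(N^2). \tag{4}
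$$
*Let all sites be occupied, let the $h_i$ be independent and uniform on $[-W,W]$, and put $\varepsilon=1/(2W)$. Then for every $\theta>0$,*
$$
\lim_{W\to\infty}\limsup_{N\to\infty}\left|\frac{\mathbb EF_{\theta\varepsilon}-\mathbb EF_0}{\varepsilon^3N}-\big(\mathcal F(\theta)-\mathcal F(0)\big)\right|=0 .
$$
*The function $\mathcal F$ equals its replica symmetric value $\pi^2\theta^2/12-\theta$ for $\theta\ge4/3$, and is strictly smaller for $0<\theta<4/3$.*

The theorems have the following consequences.

- Symmetric Hadamard matrices, Paley matrices and the sine model [17] satisfy (4), once normalized and with the diagonal removed. Whenever $J$ satisfies (4), Theorem 1 applies to $J/\sqrt\delta$, provided $\delta\to0$ and $\max|J_{ij}|=o(\sqrt\delta)$. For example, take a prime $N\equiv1 \pmod 4$ and any $1\ll n\ll N$. With Legendre symbols as couplings,
$$
\mathbb E\max_{\sigma\in\{\pm1\}^S}\sum_{i<j}\Big(\frac{i-j}{N}\Big)\sigma_i\sigma_j=(P_*+o(1))\,n^{3/2},
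$$
where $P_*\approx0.763$ is the SK ground state constant.

- Take the oscillating, non-decaying interaction $J_{xy}=\sqrt{2/n}\,\cos(k|x-y|)$ on $\{1,\dots,L\}^3$, with $k>0$ fixed. A smooth cutoff and Poisson summation show that the kernels $\cos k|x-y|$ and $\cos2k|x-y|$ have norm $O(L^2)$. The Parisi formula therefore holds for $L^{-3}\ll\delta\ll L^{-1}$.

- Condition (4) holds in probability for normalized Hopfield couplings at any fixed positive load. It also holds for orthogonally invariant couplings with bounded spectrum of variance one. In both cases the $\sqrt NJ_{ij}$ have bounded moments and are asymptotically independent around a four-cycle, which gives the third condition.

- By convexity, the entropy per site in Theorem 2 is $\varepsilon^2(\mathcal F'(\theta)+o(1))$ wherever $\mathcal F'$ exists. It does not depend on the spectrum of $J$. In this limit random fields alone drive a departure from the replica symmetric value at $T=2/(3W)$. By contrast, ferromagnets in a random field do not break replica symmetry [18].

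- The condition $\kappa\to0$ cannot be dropped, as the Curie-Weiss couplings $J_{ij}=1/n$ show.

We now turn to the proofs. A *random set of density at most $p$* contains sites independently, with probabilities at most $p$. The $\xi_j$ are independent fair signs, $A_i$ is the $i$-th row of $A$, and $A^\circ$ is the off-diagonal part of $A$. If $I$ is a uniformly random set of sites, then
$$
x\cdot A^\circ y=4\,\mathbb E_I[x_I\cdot Ay_{I^c}],\qquad \|y\|_1=2\,\mathbb E_I\|y_{I^c}\|_1. \tag{5}
$$

**Lemma 1.** *Let $A$ be symmetric, let $r_j\in[0,\infty]$ be independent, and put $z=A(\xi\,1_{\{r<\infty\}})$. Let $y$ range over a bounded set and let $c(y)$ be bounded. With $m(y)=\sum_j\mathbb E(|(Ay)_j|-r_j)_+$,*
$$
\mathbb E\sup_y\Big[\sum_j(|(Ay)_j|-r_j)_+-c(y)\Big]\le\mathbb E\sup_y\big[2z\cdot y+m(y)-c(y)\big].
$$

*Proof.* Put $\psi_j(u)=(|u|-r_j)_+$. Symmetrization with an independent copy of $r$ bounds the left side by $\mathbb E\sup[2\sum_j\xi_j\psi_j((Ay)_j)+m-c]$. Each $\psi_j$ is 1-Lipschitz, and vanishes if $r_j=\infty$. The average over one $\xi_j$ is a supremum over pairs $y,y'$ containing $\psi_j(u)-\psi_j(u')\le|u-u'|$. By symmetry in the pair, the modulus can be dropped. This replaces each nonzero $\psi_j$ in turn by the identity. ∎

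**Lemma 2.** *Let $S$ have density at most $p$. Put $\omega=\sqrt p\max_i\|A_i\|$ and $z=A(\xi1_S)$. With $x\in[-1,1]^S$ and $y$ supported on $S$,*
$$
\mathbb E\sup_{x,\ \|y\|_\infty\le1}x\cdot A^\circ y\le4p^2\|A\|_\square+16pN\omega, \tag{6}
$$
$$
\mathbb E\sup_{x,\ \|y\|\le1}x\cdot A^\circ y\le4p\sqrt N\|A\|+8\sqrt{pN}\,\omega, \tag{7}
$$
$$
\mathbb E\sup_x\|(|Ax|-\tau)_+\|\le p\sqrt N\|A\|+\mathbb E\|(2|z|-\tau)_+\|\qquad(\tau\ge0). \tag{8}
$$

*Proof.* Use (5), fix $I$, and condition on $S\setminus I$. Apply Lemma 1 with $r_j=0$ on $S\cap I$ and $r_j=\infty$ elsewhere. Here $m(y)\le p\|Ay\|_1$ and $\mathbb Ez_i^2\le\omega^2$, which gives (7).

For (6), which is essentially in Ref. [16], we must also bound $\sup_y\|Ay\|_1=\sup_{\|v\|_\infty\le1}\sum_{j\in S\setminus I}|(Av)_j|$. By Lemma 1 again, its mean is at most $p\|A\|_\square+2N\omega$.

The supremum in (8) equals $\sup_{\|v\|\le1}[\sum_{j\in S}|(Av)_j|-\tau\|v\|_1]$, to which Lemma 1 applies directly. ∎

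Assume now (1), and let $P$ have density at most $\alpha\delta$, with $\alpha\le2$. The vector $z=J(\xi1_P)$ satisfies
$$
\mathbb Ez_i^4\le3\alpha^2K^2+o(1),\qquad \mathbb Ee^{\lambda z_i}\le e^{\alpha K\lambda^2}\quad(|\lambda|\eta\le1). \tag{9}
$$
The matrix $\delta J^2$ has diagonal at most $K$, norm $\kappa^2/\delta$, and rows of norm at most $\kappa\sqrt{K/\delta}$. So (6) gives a variable $\Xi=\Xi(P)\ge0$ with
$$
\delta\|Jx\|^2\le K\|x\|^2+\Xi\quad\text{for all }x\in[-1,1]^P,\qquad \mathbb E\,\Xi\le C\kappa n. \tag{10}
$$
We also need a bound on the fields inside $P$:
$$
\mathbb E\sup_{x\in[-1,1]^P}\sum_{i\in P}(|(Jx)_i|-B)_+\le C\alpha n\,(B^{-1}+\sqrt\kappa). \tag{11}
$$
To prove it, write the sum as $\sup_y[x\cdot Jy-B\|y\|_1]$ over $y\in[-1,1]^P$. Use (5), and then Lemma 1 with $c(y)=B\|y\|_1/2$. By (10),
$$
m(y)\le\alpha\sqrt{n(K\|y\|_1+\Xi)}\le \tfrac B4\|y\|_1+\alpha^2Kn/B+\alpha\sqrt{n\Xi}.
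$$
What remains is $\sum_{i\in P\setminus I}(2|z_i|-B/4)_+$, whose mean is at most $C\alpha n/B$.

The next lemma is the central one. It holds for all configurations at once, so it needs no information about the Gibbs measure.

**Lemma 3.** *Assume (1), and let $P$ have density at most $2\delta$. Let $\mathcal A$ be a non-random family of at most $e^{Cn}$ vectors in $[-1,1]^N$. For fixed $k$ and bounded continuous $\Psi:\mathbb R^k\to\mathbb R$,*
$$
\max_{a\in\mathcal A}\ \max_{\sigma^1,\dots,\sigma^k\in\{\pm1\}^P}\Big|\frac1N\sum_ia_i\Big[\Psi\big(((J\sigma^l)_i)_{l\le k}\big)-\mathbb E_g\Psi\big(((J^g\sigma^l)_i)_{l\le k}\big)\Big]\Big|
$$
*tends to zero in probability.*

*Proof.* With probability tending to one, $|P|\le3n$ and $\Xi=o(n)$. We work on this event. Then $\|J\sigma\|^2$ and $\mathbb E_g\|J^g\sigma\|^2$ are $O(N)$, uniformly in $\sigma$. On a large box, approximate $\Psi$ by a trigonometric polynomial bounded everywhere by $\sup|\Psi|$. It thus suffices to treat $\Psi(u)=e^{\mathrm i\lambda\cdot u}$. Put $x=\sum_l\lambda_l\sigma^l$, whose entries are bounded.

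Assign the sites of $P$ independently and uniformly to $L$ blocks, with $L$ fixed. For a block $P_b$ put
$$
f=Jx_{P_b},\qquad \Sigma_i=\sum_{j\in P_b}J_{ij}^2x_j^2,\qquad c_i=\prod_{j\in P_b}\cos(J_{ij}x_j).
$$
By telescoping, the quantity to be bounded is a sum over blocks of $N^{-1}\sum_ia_i'(e^{\mathrm if_i}-c_i)$. Here $|a'_i|\le1$, and $a'$ lies in a family of size $e^{O(n)}$ determined by the other blocks. We expand
$$
e^{\mathrm if_i}-c_i=\mathrm if_i-\tfrac12(f_i^2-\Sigma_i)+O\big(\min(f_i^2,|f_i|^3)+\Sigma_i^2\big). \tag{12}
$$

Consider first the remainder. We have $\mathbb E\sup_x\Sigma_i^2\le CL^{-2}+o(1)$, and
$$
\min(f^2,|f|^3)\le2\tau f^2+2|f|(|f|-\tau)_+ .
$$
By (10), $\|f\|^2\le CN/L$ with probability tending to one. By (8) and (9), $\mathbb E\sup_x\|(|f|-\tau)_+\|\le\sqrt N\,(C/(L\tau)+o(1))$. Take $\tau=L^{-1/4}$. On an event of probability tending to one, the remainders of all the blocks then contribute at most $CL^{-1/4}+o(1)$ in mean.

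By (5), the other two terms of (12) are averages of expressions $N^{-1}w\cdot Jx_I$ with $I\subset P_b$, up to constant factors. For the linear term, $I=P_b$ and $w=a'$. For the quadratic term, $w_i=a_i'(Jx_{P_b\setminus I})_i$. In both cases $\|w\|^2\le CN$, and $w$ lies in a family of size $e^{O(n)}$ determined by $P_b\setminus I$ and the other blocks.

Fix $t>0$ and let $V_w=\{j:\delta|(Jw)_j|>t\}$, so that $|V_w|\le C\kappa^2N/t^2$. Split $I$ along $V_w$ and use (10):
$$
N^{-1}|w\cdot Jx_I|\le Ct+C\sqrt{(|I\cap V_w|+\Xi)/n}. \tag{13}
$$
Suppose first that $I$ is a uniformly random subset of $P_b$. Given $P_b\setminus I$ and the other blocks, it is a random set of density at most $4\delta$. For each $w$, the Chernoff bound gives
$$
\mathbb P(|I\cap V_w|\ge t^2n)\le(C\kappa^2/t^4)^{t^2n}.
$$
Since $\kappa\to0$, this beats every factor $e^{O(n)}$, and we may take a union over $w$. The random $I$ equals any prescribed subset of $P_b$ with probability at least $2^{-3n}$, so we may also take a union over $I$. Hence (13) is at most $Ct+o(1)$ for all $I$ and $w$, with probability tending to one. Let $t\to0$ and then $L\to\infty$. ∎

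*Proof of Theorem 1.* The function $F_T$ is $|S|\log2$-Lipschitz in $T$. It is therefore enough to treat a fixed $T>0$, and by scaling $T=1$.

Let each site independently be vacant, *plain* or *signed*, with probabilities $1-\delta$, $(1-t)\delta$ and $t\delta$. Call the last two sets $P$ and $Q$. Give a bond its factor $g_{ij}$ unless both ends are plain. The mean free energy $G(t)$ interpolates between the two that we compare.

For a vacant site $i$ put $u=(J\sigma_P)_i$, $u^g=(J^g\sigma_P)_i$ and $v=(J^g\sigma_Q)_i$. With $\langle\cdot\rangle$ the Gibbs average, let $D_i(u,v)=\log\langle2\cosh(h_i+u+v)\rangle$. Differentiating the product measure gives
$$
G'(t)=\frac\delta{1-\delta}\,\mathbb E\sum_{i\text{ vacant}}\big[D_i(u^g,v)-D_i(u,v)\big]. \tag{14}
$$

Write $[u]$ for $u$ clipped to $[-B,B]$. We first clip all three fields. Let $\langle\cdot\rangle'$ include spin $i$ with the field $h_i+u$ only. Then
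$$
|D_i(u,v)-D_i(u,[v])|\le e^{-B}\langle e^{3|v|}\rangle' .
$$
The signs in $v$ are independent of $\langle\cdot\rangle'$. By (1), $\sum_{j\in P\cup Q}J_{ij}^2$ has bounded exponential moments. So the mean error is at most $Ce^{-B}$. The same holds with $[u]$ or $u^g$ in place of $u$, and for clipping $u^g$.

For $u$, Jensen's inequality gives
$$
D_i(u,v)-D_i([u],v)\le\langle(|u|-B)_+\rangle_{+i},
$$
$$
D_i([u],[v])-D_i(u,[v])\le e^{4B}\langle(|u|-B)_+\rangle ,
$$
where $\langle\cdot\rangle_{+i}$ has $i$ inserted as a plain site. The first error contributes to (14) at most
$$
\frac1{1-t}\,\mathbb E\sum_{i\in P}\big\langle(|(J\sigma_P)_i|-B)_+\big\rangle\le Cn(B^{-1}+\sqrt\kappa),
$$
by (11). The second contributes at most $Cne^{4B}(\kappa+e^{-5B})$, by (8) and (9).

After clipping,
$$
D_i-\log2\cosh h_i=\log\Big\langle\sum_\pm\frac{e^{\pm h_i}}{2\cosh h_i}\,e^{\pm[u]}e^{\pm[v]}\Big\rangle .
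$$
The average lies in $[e^{-2B},e^{2B}]$, where we approximate the logarithm uniformly by a polynomial. Write its powers with replicas and average over the signs $g_{ij}$ at $i$. We obtain finitely many terms $a_i\Psi(u(\sigma^1),\dots,u(\sigma^k))$, and the same terms with $\mathbb E_g\Psi(u^g(\sigma^1),\dots)$. These are bounded, so including the occupied sites in the sum over $i$ costs $O(\delta n)$.

The weights $a_i$ depend only on $h$, on $Q$ and on the replicas restricted to $Q$. Given $Q$, they form a family of size $2^{k|Q|}$, and $P$ has density at most $2\delta$. Lemma 3 now gives $|G'(t)|\le n(C/B+o(1))$. This is uniform in $t<1$ and $h$, since both may vary along the sequence. Let $B\to\infty$.

For the last assertion, Lindeberg's replacement [9] turns the $g_{ij}$ into Gaussians at cost $C\,\mathbb E\sum_{i,j\in S}|J_{ij}|^3=o(n)$. Gaussian interpolation to variance $1/n$ then costs at most a constant times the left side of (6), with $A=(J_{ij}^2-1/n)$. Here $\delta^2\|A\|_\square=o(n)$ and $\omega^2\le2K\eta^2+2/n$, so this too is $o(n)$. ∎

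We next identify (3) as the strong field form of the Parisi formula. This scaling is familiar from the electron glass [14], and we include a proof for completeness. Let $\mathcal P(T,\nu)$ be the limit of $\mathbb EF_T/N$ for the SK model with independent fields of compactly supported law $\nu$. Let $Z$ be a standard Gaussian, and let $\rho_s$ be the density of $h+\sqrt{1-s}\,Z$.

**Lemma 4.** *As $d:=\rho_0(0)\to0$, uniformly in $\nu$ and for bounded $\theta\ge0$,*
$$
\mathcal P(\theta d,\nu)=\mathbb E|h+Z|+d^3\big(\mathcal F(\theta)+o(1)\big).
$$

*Proof.* Let $T=\theta d>0$, and let $\phi$ solve (2) with $T$ in place of $\theta$. In the variable $s=1-q$, the Parisi formula [6] is the minimum of $\mathbb E\phi(1,h)-\frac12\int_0^1(1-s)\gamma\,ds$ over nonincreasing $\gamma:[0,1]\to[0,1/T]$. By Duhamel's formula this functional equals
$$
\mathbb E\,T\log2\cosh\frac{h+Z}T+\frac12\int_0^1\gamma(s)\Big[s-\int(1-\phi_x^2)\rho_s\,dx\Big]ds. \tag{15}
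$$

Put $\ell=\log(1/\rho_s(x))$, for $s\le1/2$. By Jensen's inequality, $(x-h)^2$ has mean at most $2\ell$ given $h+\sqrt{1-s}Z=x$. Hence $|\ell_x|\le C\sqrt\ell$ and $|\ell_s|\le C\ell$. It follows that $\rho_{d^2s}(d\,x)/d\to1$ locally uniformly. For bounded $s$ this ratio is at most $2e^{o(1)|x|}$.

By the maximum principle, $|\phi_x|$ is at least its value for $\gamma=0$. Let $X$ have distribution function $(1+\tanh)/2$, and let $f$ be the density of $Y=\sqrt sZ+TX$, which is even and log-concave. Then
$$
1-\phi_x^2\le2\,\mathbb P(|Y|>|x|)\le2f(x)/f(0)\le8(\sqrt s+T)f(x). \tag{16}
$$

Let $s_0$ be the right end of the support of the minimizing $\gamma$. The stationarity condition [19], averaged over $h$, reads $s_0=\mathbb E(1-\phi_x^2)(s_0,h+\sqrt{1-s_0}Z)$. By (16),
$$
s_0\le8(\sqrt{s_0}+T)\,\mathbb E\rho_0(TX)\le Cd(\sqrt{s_0}+T).
$$
So $s_0\le Cd^2$. Rescale $x$, $s$ and $\gamma$ by $d$, $d^2$ and $1/d$. After subtracting $\mathbb E|h+Z|$ and dividing by $d^3$, the functional (15) converges to that in (3). By (16) the convergence is uniform over $\gamma$ supported in a fixed interval. This proves the claim for $\theta>0$.

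Finally, $\mathcal P$ is convex and nondecreasing in $T$. So $0\le\mathcal P(\theta d)-\mathcal P(0)\le\theta(\mathcal P(2d)-\mathcal P(d))$ for $\theta\le1$. This gives the case $\theta=0$ and the uniformity. ∎

*Proof of Theorem 2.* Constants may depend on $K$ and $\theta$. The symbol $o(N)$ refers to $N\to\infty$ at fixed large $W$. Put
$$
R_k=2^{-k}W,\qquad a_k=R_k/\varepsilon,\qquad \delta_k=2^{-k}=2\varepsilon^2a_k .
$$
Choose $M$ with $A_0\le a_M<2A_0$, where $A_0$ is a large constant depending on $K$. Choose $m<M$ with $A\le a_m<2A$. The parameter $A$ will tend to infinity last.

*A reference configuration.* We freeze the spins in stages, revealing only part of the information in the fields. Start with $S_0$ equal to all sites, $h^{(0)}=h$ and $b^{(-1)}=\bar b^{(-1)}=0$. For $0\le k<M$ define
$$
h^{(k+1)}=h^{(k)}+\bar b^{(k-1)},\qquad S_{k+1}=\{i\in S_k:|h_i^{(k+1)}|\le R_{k+1}\},\qquad U_k=S_k\setminus S_{k+1},
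$$
and set $\sigma_i^*=\operatorname{sgn}h_i^{(k+1)}$ on $U_k$. Let $s^{(k)}=1_{U_k}\sigma^*$ for $k=0,1$, and
$$
s^{(k)}=1_{U_k}\Big(\sigma^*+\frac{b^{(k-1)}-\bar b^{(k-1)}}{R_{k+1}}\Big)\qquad(k\ge2).
$$
Put $b^{(k)}=Js^{(k)}$, and let $\bar b^{(k)}$ be $b^{(k)}$ clipped to $[-R_k/8,R_k/8]$. Finally put $U_M=S_M$, and $\sigma^*=0$ there.

By induction, given the sets and signs revealed before stage $k$, the $h_i^{(k)}$ with $i\in S_k$ are independent and uniform on $[-R_k,R_k]$. Indeed, the shifted interval always contains $[-R_{k+1},R_{k+1}]$. So $S_{k+1}$ is obtained from $S_k$ by fair coins independent of the past. Call $k$ the *level* of the sites in $U_k$. The levels are independent, and $S_k$ has density $\delta_k$.

Given all levels and the earlier signs, the signs on $U_k$ are independent with means $\bar b^{(k-1)}/R_{k+1}$. For $k\ge2$, the conditional mean of $s^{(k)}$ is therefore $1_{U_k}Js^{(k-1)}/R_{k+1}$. The correction in $s^{(k)}$ serves to make this relation linear.

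*The shifts are small.* We claim that for each $i$, outside an event of probability $o(1)$ that depends only on the levels,
$$
\mathbb E\big[e^{\lambda b_i^{(k)}}\,\big|\,\text{levels}\big]\le e^{C\delta_k\lambda^2}\qquad(\lambda\in\mathbb R,\ k<M). \tag{17}
$$
The $o(1)$ is uniform in $i$. On the exceptional event, (17) holds with $C$ depending on $W$. Such events contribute only $o(N)$ below.

The case $k=0$ is immediate. Next, $\mathbb E[e^{v\cdot s^{(1)}}\mid\text{levels}]\le e^{\|1_{U_1}v\|^2}$ for all $v$ and large $W$. To see this, use Hoeffding's lemma for the signs on $U_1$. Their conditional mean contributes $\sum_{j\in U_1}v_j\bar b_j^{(0)}/R_2$, which is odd in the fair signs on $U_0$. It is a difference of two convex functions with Lipschitz constants $O(\|1_{U_1}v\|/W)$, and convex Lipschitz functions of independent signs are sub-Gaussian [20].

For $k\ge1$ put $v_k=J_i$ and $v_{l-1}=J1_{U_l}v_l/R_{l+1}$. Let
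$$
\mu_l=\|1_{U_l}v_l\|+\sqrt{\delta_l}\,\|v_l\|.
$$
Repeated use of Hoeffding's lemma bounds the left side of (17) by $\exp(\lambda^2\sum_{l=1}^k\mu_l^2)$.

Reveal the levels from the innermost outwards. Given the inner ones, $v_l$ is known and $U_l$ has density at most $\delta_l$. Write $J1_{U_l}v_l$ as its conditional mean, of norm at most $K\delta_l\|v_l\|$, plus a vector $w$. Then $\|w\|\le K\mu_l$, and the conditional mean of $\|w\|_4^4$ is at most
$$
3\sum_j\Big(\sum_{j'}J_{jj'}^2v_{l,j'}^2\Big)^2\le3K^2\|v_l\|^4\max J_{jj'}^2\to0 .
$$
By Chebyshev's inequality, $\|1_{U_{l-1}}w\|^2\le\delta_{l-1}\|w\|^2+o(1)$ in probability. Therefore
$$
\mu_{l-1}\le\frac{3K\sqrt{\delta_{l-1}}}{R_{l+1}}\,\mu_l+o(1)\le\frac{\mu_l}2+o(1),
$$
if $A_0$ is large. Likewise $\mu_k\le2K\sqrt{\delta_k}+o(1)$. This proves (17).

Write $x_k=1_{U_k}x$ for any vector $x$, and put $\Lambda(x)=\sum_kR_k\|x_k\|_1$. Let $\zeta=\sigma^*-\sum_ks^{(k)}$. Since $R_k^2/\delta_k=a_k/2$, (17) gives the following bounds in conditional mean given the levels, up to remainders of mean $o(N)$:
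$$
\begin{gathered}
\|1_{S_k}(b^{(k)}-\bar b^{(k)})\|_1+\sum_{i\in U_k}\Big(\Big|\sum_{l\ge k}b_i^{(l)}\Big|-\frac{R_k}4\Big)_+\le C\varepsilon^3Ne^{-ca_k},\\
\|\zeta_k\|^2\le C\varepsilon^2Ne^{-ca_k},\qquad
\|\zeta1_{\{|\zeta|>B\}}\|^2\le C\varepsilon^2Ne^{-cB^2},\qquad \Lambda(\zeta)\le C\varepsilon^3N .
\end{gathered}\tag{18}
$$

*The spins outside $S_m$ are frozen.* We use two bounds on the interaction. Let $\Theta(S)$ be the supremum in (7) for $A=J$. Then $\Theta\le K\sqrt N$ always, and $\mathbb E\Theta(S_k)\le12K\delta_k\sqrt N$. Second, for $k<M$ and all $y\in[-2,2]^{U_k}$, $x\in[-2,2]^{S_k}$,
$$
y\cdot Jx\le a_k^{-1/4}\big(\Lambda(x)+\Lambda(y)\big)+Z_k,\qquad \mathbb EZ_k\le C\varepsilon^3Ne^{-c\sqrt{a_k}}+o(N). \tag{19}
$$

To prove (19), use (5) and maximize over $x$. What remains is $8$ times the expression in Lemma 1, with $c(y)=a_k^{-1/4}R_k\|y\|_1/4$. The thresholds are $r_j=a_k^{-1/4}R_l/2$ on $U_l\cap I$ for $l\ge k$, and infinite elsewhere. They satisfy $\mathbb P(r_j<u)\le4\varepsilon a_k^{1/4}u$. Hence
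$$
m(y)\le2\varepsilon a_k^{1/4}K^2\|y\|^2\le c(y)/2
$$
for large $A_0$. We are left with $16\sum_{i\in U_k\setminus I}(2|z_i|-a_k^{-1/4}R_k/8)_+$. For fixed $\lambda$ and large $N$ we have $\mathbb Ee^{\lambda z_i}\le e^{K^2\delta_k\lambda^2}$, and (19) follows.

Given $\sigma\in\{\pm1\}^N$, put $x=\sigma-\sigma^*$. Let $\sigma^{[k]}$ equal $\sigma$ on $S_k$ and $\sigma^*$ elsewhere. For $k<M$,
$$
\mathcal H(\sigma^{[k]})-\mathcal H(\sigma^{[k+1]})=x_k\cdot(h+J\sigma^*)+x_k\cdot J(\tfrac12x_k+x_{>k}),
$$
$$
h+J\sigma^*=h^{(k+1)}+\sum_{l<k}(b^{(l)}-\bar b^{(l)})+\sum_{l\ge k}b^{(l)}+J\zeta .
$$
By construction $x_k\cdot h^{(k+1)}\le-\Lambda(x_k)/2$. The two sums cost $\Lambda(x_k)/4$, plus errors from the first line of (18). The quadratic term is bounded by (19).

For $J\zeta$, split $\zeta_{>k}=\zeta'+\zeta''$, where $\zeta'$ holds the entries of modulus above $a_k^{1/8}$. Then
$$
|x_k\cdot J(\zeta_{\le k}+\zeta')|\le2\sum_{l\le k}\Theta(S_l)\|\zeta_l\|+2\Theta(S_k)\|\zeta'\| .
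$$
The $\Theta$'s depend only on the levels, so (18) bounds the mean of these products. Applying (19) to $a_k^{-1/8}\zeta''$ gives
$$
x_k\cdot J\zeta''\le a_k^{-1/8}(\Lambda(x_k)+\Lambda(\zeta))+a_k^{1/8}Z_k.
$$
Altogether, for every $\sigma$,
$$
\mathcal H(\sigma^{[k]})-\mathcal H(\sigma^{[k+1]})\le-\tfrac14\Lambda(x_k)+3a_k^{-1/8}\Lambda(x_{\ge k})+Y_k, \tag{20}
$$
where $Y_k$ does not depend on $\sigma$ and $\mathbb EY_k\le Ca_k^{-1/8}\varepsilon^3N+o(N)$.

At the last level, $\mathcal H(\sigma^{[M]})-\mathcal H(\sigma^*)=x_M\cdot(h+J\sigma^*)+\frac12x_M\cdot Jx_M$. We have $|h^{(M)}|\le R_M$ on $S_M$. By (17), (18) and the bound on $\Theta$, the supremum of this difference over $\sigma$ has mean at most $C\varepsilon^3N+o(N)$. So does $\Lambda(x_M)$.

Put $\hat{\mathcal H}=\mathcal H(\sigma^{[m]})-\mathcal H(\sigma^*)$ and $\alpha=3\sum_{k<m}a_k^{-1/8}\le CA^{-1/8}$. Take $A_0$ so large that $3\sum_{k<M}a_k^{-1/8}\le1/16$. Summing (20) over $k\ge m$ and over $k<m$ gives
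$$
\hat{\mathcal H}\le-\tfrac18\Lambda(x_{\ge m})+Y,\qquad
\mathcal H(\sigma)-\mathcal H(\sigma^{[m]})\le-\tfrac18\Lambda(x_{<m})+\alpha\Lambda(x_{\ge m})+Y'.
$$
Here $\mathbb EY\le C\varepsilon^3N+o(N)$ and $\mathbb EY'\le C\alpha\varepsilon^3N+o(N)$. Combining the two,
$$
\mathcal H(\sigma)-\mathcal H(\sigma^*)\le(1-16\alpha)\hat{\mathcal H}+16\alpha\big(Y-\tfrac1{16}\Lambda(x_{\ge m})\big)-\tfrac18\Lambda(x_{<m})+Y'.
$$

Let $\hat F_T=T\log\sum e^{\hat{\mathcal H}/T}$, summed over the spins of $S_m$. It is nonnegative, because $\mathcal H(\sigma^*)$ is an average of $\mathcal H$ over the spins of $S_M$. Hölder's inequality gives
$$
0\le F_T-\mathcal H(\sigma^*)-\hat F_T\le16\alpha\Big(Y+T|U_M|+T\sum_k|U_k|e^{-R_k/8T}\Big)+T\sum_{k<m}|U_k|e^{-R_k/4T}+Y'.
$$
For $0\le T\le\theta\varepsilon$, the mean of the right side is at most $CA^{-1/8}\varepsilon^3N+o(N)$.

With the outer spins frozen, the field on $S_m$ is
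$$
h^{(m+1)}+\sum_{l<m}(b^{(l)}-\bar b^{(l)})+J\zeta_{<m}.
$$
As above, the last two terms have mean $\ell^1$ norm at most $Ce^{-cA}\varepsilon^3N+o(N)$ on $S_m$. Write $\Delta=F_{\theta\varepsilon}-F_0$, in which constants independent of $T$ cancel. We have shown that
$$
\mathbb E\big|\Delta(J,h,S_0)-\Delta(J,h^{(m+1)},S_m)\big|\le CA^{-1/8}\varepsilon^3N+o(N). \tag{21}
$$

*The remaining set is almost independent of its fields.* In law, the field $h^{(m+1)}$ on $S_m$ is the restriction of $\hat h=\upsilon+\bar b^{(m-1)}$. Here the $\upsilon_i$ are independent uniform variables on $[-R_m,R_m]$, independent of the first $m$ stages. Let $\mathcal D$ consist of the sets $U_1,\dots,U_{m-1}$ and the signs on them. It determines $\bar b^{(m-1)}$ and the set $V=U_0\cup S_m$.

Given those sets alone, $S_m$ contains each site of $V$ independently with probability $\delta=\delta_m/(\frac12+\delta_m)$. The signs in $\mathcal D$ depend on $S_m$ only through the signs on $U_1$. Extend the fair signs on $U_0$ to fair signs $\xi$ on $V$. The signs on $U_1$ have means in $[-\frac12,\frac12]$, obtained by clipping $J(\xi1_{U_0})/R_2$. Compare them with the means obtained from $J(\xi1_V)/R_2$, which do not involve $S_m$. This bounds the conditional mutual information of $S_m$ and the signs by
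$$
\mathcal I\le C\,\mathbb E\|J(\xi1_{S_m})\|^2/R_2^2\le C\varepsilon^2\delta_mN .
$$

We now couple site by site, as in Marton's argument [21]. For $i\in V$, let $p_i$ be the probability of $i\in S_m$ given $\mathcal D$ and the preceding sites. The chain rule for relative entropy gives $\mathbb E\sum_{i\in V}(\sqrt{p_i}-\sqrt\delta)^2\le\mathcal I$. We obtain a set $\tilde S$ which, given $\mathcal D$ and $\upsilon$, contains the sites of $V$ independently with probability $\delta$, and
$$
\mathbb E|S_m\triangle\tilde S|=\mathbb E\sum_{i\in V}|p_i-\delta|\le2\sqrt{\mathcal I\delta_mN}\le C\varepsilon\delta_mN .
$$

Unconditionally, $\tilde S$ is a random set of density $\delta_m$. Deleting $j$ sites from a set $S$ changes $\Delta$ by at most $2\Theta(S)\sqrt j+\theta\varepsilon j$. Also $0\le\Delta\le\theta\varepsilon|S|$. Passing through $S_m\cap\tilde S$, we may therefore replace $S_m$ by $\tilde S$ in (21). The mean cost is $o(\varepsilon^3N)$ as $W\to\infty$ at fixed $A$, for $N$ large enough.

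*Conclusion.* Let $W\to\infty$, with $N$ growing sufficiently fast. Given $\mathcal D$ and $\upsilon$, apply Theorem 1 on $V$ to the matrix $J/\sqrt{\delta_m}$. Its hypotheses follow from (4), and $n=(1+o(1))\delta_mN$. We obtain an SK model with the bounded fields $\hat h/\sqrt{\delta_m}$, at temperatures $0$ and $\theta d_m$, where $d_m=(2a_m)^{-1/2}$.

The mean SK free energy per spin is 1-Lipschitz in the empirical law of the fields, for the Wasserstein distance. That law is asymptotically a mixture $\nu$ of uniform laws of density $d_m$, each of whose supports contains $[-3/(8d_m),3/(8d_m)]$. For any such $\nu$, $\rho_0(0)/d_m\to1$ as $A\to\infty$. Thus $\mathbb E\Delta(J,\hat h,\tilde S)$ is an average of quantities
$$
\delta_m^{3/2}N\big[\mathcal P(\theta d_m,\nu)-\mathcal P(0,\nu)+o(1)\big].
$$
Since $\delta_m^{3/2}d_m^3=\varepsilon^3$, Lemma 4 and (21) give the stated limit as $A\to\infty$.

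It remains to locate the transition. The replica symmetric choice $\gamma_*=\theta^{-1}1_{[0,2\theta)}$ gives $\pi^2\theta^2/12-\theta$ in (3). Up to terms linear in $\gamma$, the functional in (3) is the integral over $x$ of $\phi(s,x)$ at a large fixed $s$, with its asymptote subtracted. So it is convex, and its first variation is the usual one [19] integrated over the starting point. Namely, $\gamma_*$ is a minimizer exactly when $2\theta$ minimizes $\int_0^s(s'-\Gamma(s'))\,ds'$, where
$$
\Gamma=\int(1-\phi_x^2)\,p\,dx,\qquad \Gamma'=\int\phi_{xx}^2\,p\,dx .
$$
The density $p$ equals $1$ for $s\ge2\theta$, and solves $-p_s=\frac12p_{xx}-(\gamma_*\phi_xp)_x$ below.

For $s\le2\theta$ we have $\phi_x=\tanh(x/\theta)$, and $p\le1$ by the maximum principle. For $s\ge2\theta$ the heat flow decreases $\int\phi_{xx}^2$. Hence $\Gamma(2\theta)=2\theta$ and $\Gamma'\le\Gamma'(2\theta)=4/(3\theta)$. So $2\theta$ is a global minimum if $\theta\ge4/3$, and a strict local maximum if $\theta<4/3$. ∎

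Our results concern the free energy. They give no rate of convergence and do not identify the overlap distribution, and Theorem 2 is proved for the box distribution of fields only.

We end with the projection hypothesis. For the SK model in a uniform field $H\to\infty$, Lemma 4 gives the same function $\mathcal F$, with $d=e^{-H^2/2}/\sqrt{2\pi}$. The point $\theta=4/3$ is then the $T\to0$ end of the AT line, examined in Ref. [5]. The PaT hypothesis that the entropy does not depend on the field amounts here to $\mathcal F'(\theta)=(\pi^2/8-9/16)\,\theta^2$ for $\theta<4/3$. Its error at high field is thus a property of the single function $\mathcal F$, and is the same for every system covered by Theorem 2.
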